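\documentclass[oneside,reqno,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathrsfs,mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,linktocpage=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem*{problem*}{Problem}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\GG}{\mathcal{G}}
\DeclareMathOperator{\Lip}{Lip}
\allowdisplaybreaks

\begin{document}
\title[Activation functions, kernels, and a square-root law]{Activation functions, kernels, and a square-root law for feedforward neural networks}
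\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find how smooth a function of several variables must be in order to act on every reproducing kernel Hilbert space which is stable under scalar Lipschitz activation functions. The threshold is the modulus of continuity $(\log 1/t)^{-1/2}$ for the gradient. In particular, such a space need not be isomorphic to a Dirichlet space. The same exponent governs the weights which feedforward networks of bounded depth and unlimited width need in order to approximate Lipschitz functions. The extremal kernels come from Cantor sets repeated at all scales.
\end{abstract}

\maketitle
\tableofcontents{}

\section{Introduction}

Positive definite (p.d.) kernels have been used in many recent descriptions of deep networks; see e.g., \cite{BiM17,JST23,BDRV24,HSB25}. In particular, Jorgensen, Song and Tian \cite{JST23} propose to follow a feedforward network, layer by layer, inside a reproducing kernel Hilbert space (RKHS). Their activations are the dipoles of Brownian and Cantor-type kernels. Their central question is when composition with an activation keeps a function in the RKHS, and their examples are energy spaces. Here we ask which kernels can serve for such a program, and which functions then act on their Hilbert spaces.

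A network is made of (i) affine maps and (ii) scalar activations. Step (i) is bounded in every Hilbert norm, so the spaces of interest are those on which Lipschitz functions of one variable act boundedly. We call them \emph{stable}. If the bound is exactly $1$, the theory of Beurling and Deny \cite{BD58,BD59} applies. The space is then a Dirichlet space, its kernel is a Green function as for a resistor network, and Lipschitz functions of any number of variables act on it. One might expect every stable space to be of this kind, up to an equivalent norm.

We show that this is false, and we measure the failure. Suppose that the gradient of a function of $d\geq2$ variables has modulus of continuity $(\log1/t)^{-\gamma}$. If $\gamma>1/2$, the function acts on every stable RKHS. If $\gamma<1/2$, it need not (Theorem \ref{thm:main}). We also show that an RKHS is isomorphic to a Dirichlet space exactly when activations of arbitrarily many variables act with a uniform bound (Theorem \ref{thm:dir}). No finite number of variables will do: for every $m$ there is an RKHS which is stable for $m$ variables and not for $m+1$ (Theorem \ref{thm:hier}). This pattern is familiar from the similarity problem for contractions \cite{Pau84,Pis97}, which was our model. For symbolic calculus in particular spaces, see e.g., \cite{HKKR59,Pel85,BoM91}.

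The results have a direct meaning for networks with trainable $1$-Lipschitz activations, such as the deep spline networks of \cite{NGBU22}. Call the product of the spectral norms of the weight matrices the \emph{cost} of a network. The question whether networks of cost one approximate all $1$-Lipschitz functions goes back to \cite{ALG19}. With unrestricted depth they do \cite{Gou26,MFS26}, and depth bounds for networks of cost one are studied in \cite{DB}. We fix the depth, and let the width, the activations and the cost be free. No finite cost is then sufficient. Accuracy $\varepsilon$ requires cost at least $(\log1/\varepsilon)^{1/2-o(1)}$, and cost $C(\log1/\varepsilon)^{1/2+1/(L-1)}$ is enough at depth $L$ (Theorem \ref{thm:cost}). We also obtain a version of Vitushkin's theorem on superpositions \cite{Vit54} in which the number of terms is unlimited (Corollary \ref{cor:vit}).

Several of our tools are classical. The upper bound uses plane waves as in \cite{Bar93}, digit extraction as in \cite{BMM98}, and randomly shifted partitions as in \cite{LN05}. Adding dyadic scales one at a time, as is done for operator Lipschitz functions \cite{Pel85}, would give only $\gamma>1$. The lower bound uses Dorronsoro's square function \cite{Dor85}, a stopping time argument in the style of \cite{DS93}, and random Cantor sets which meet every strip sparsely, as in \cite{SS15}. The new steps are Lemma \ref{lem:rec}, by which blocks of scales add in squares, and the kernels of Sections \ref{sec:cantor} and \ref{sec:app}.

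\section{Activation functions, and reproducing kernel Hilbert spaces (RKHS)}\label{sec:rkhs}

Networks have bias terms, so it is convenient to work modulo constants. We therefore use relative RKHSs \cite{AJV14,JST23}, in which the inner product reproduces differences.

\textbf{Conventions.} All functions are real valued or $\R^{p}$-valued, and $\R^{p}$ has the Euclidean norm. For a matrix $W$, $\|W\|$ is the spectral norm. A quadratic form $Q$ on functions is extended to vectors $F=(f_{1},\dots,f_{p})$ by $Q(F)=\sum_{i}Q(f_{i})$. If $Q\geq0$ and $Q$ vanishes on constants, then
\begin{equation}
Q(WF+b)\leq\|W\|^{2}Q(F).\label{eq:lin}
\end{equation}
The letters $c,C$ denote positive constants which may change from line to line.

A \emph{relative RKHS} on a set $X$ is a vector space $\HH$ of functions, containing the constants and separating points, with a seminorm that has three properties. It vanishes exactly on the constants; it makes $\HH/\R$ a Hilbert space; and it makes each functional $f\mapsto f(x)-f(y)$ continuous. For a base point $o$, the functions with $f(o)=0$ form the RKHS of a p.d. kernel. Conversely, every RKHS arises in this way, after adjoining a point $o$ and identifying points which it does not separate.

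For finite $Y\subset X$, put $Q_{Y}(f)=\inf\{\|u\|^{2}:u\in\HH,\ u=f\text{ on }Y\}$. We recall a standard fact; see \cite{Aro50}.

\begin{lem}\label{lem:closed}
The closed balls of $\HH^{p}$ are closed under pointwise convergence. For $f\in\HH$, the numbers $Q_{Y}(f)$ increase with $Y$ to $\|f\|^{2}$.
\end{lem}

\begin{proof}
A bounded net has a weak cluster point modulo constants, and weak convergence implies convergence of all differences $f(x)-f(y)$. This gives the first assertion. For the second, apply the first to the minimal extensions of $f|_{Y}$.
\end{proof}

\begin{defn}
A function $g:\R^{d}\to\R$ \emph{operates} on $\HH$ if $g\circ F\in\HH$ for all $F\in\HH^{d}$. Let $a_{m}(\HH)\in[1,\infty]$ be the least $a$ such that
\[
\varphi\circ F\in\HH^{m}\quad\text{and}\quad\|\varphi\circ F\|\leq a\|F\|
\]
for all $F\in\HH^{m}$ and all $1$-Lipschitz $\varphi:\R^{m}\to\R^{m}$. Thus $a_{1}\leq a_{2}\leq\cdots$. We say that $\HH$ is \emph{stable} if $a_{1}(\HH)<\infty$, and is a \emph{Dirichlet space} if $a_{1}(\HH)=1$.
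\end{defn}

\begin{example}
The Brownian kernel gives the Dirichlet space with $\|f\|^{2}=\int|f'|^{2}$. Resistance forms \cite{Kig01} give further examples. The Brownian dipoles are the functions $v_{s,t}$ with $v_{s,t}'=\chi_{[s,t]}$. Up to constants, the sums $\sum_{i}\pm v_{s_{i},t_{i}}$ over disjoint intervals are pointwise dense among the $1$-Lipschitz functions. By Lemma \ref{lem:closed}, a space is therefore stable exactly when these sums of the activations of \cite{JST23} act on it with a common bound.
\end{example}

\begin{problem*}
Is every stable RKHS a Dirichlet space in an equivalent norm? If not, which functions of several variables operate on all stable RKHSs?
\end{problem*}

For $\gamma>0$, let $C_{\gamma}^{1}(\R^{d})$ be the Banach space of $C^{1}$ functions with finite norm
\[
\|g\|_{C_{\gamma}^{1}}=\|g\|_{\infty}+\|\nabla g\|_{\infty}+\sup_{0<|x-y|\leq1/2}|\nabla g(x)-\nabla g(y)|\Big(\log\frac{1}{|x-y|}\Big)^{\gamma}.
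\]

\begin{thm}\label{thm:main}
Let $d\geq2$.
\begin{enumerate}
\item If $\gamma>1/2$, then every $g\in C_{\gamma}^{1}(\R^{d})$ operates on every stable RKHS $\HH$. There are $C$ and $L$, depending only on $d$ and $\gamma$, such that
\[
\|g\circ F\|\leq C\,a_{1}(\HH)^{L}\,\|g\|_{C_{\gamma}^{1}}\|F\|,\qquad F\in\HH^{d}.
\]
\item If $0<\gamma<1/2$, then there are a stable RKHS on a countable set, and a function $g\in C_{\gamma}^{1}(\R^{d})$ which does not operate on it.
\end{enumerate}
\end{thm}

Part (1) is proved in Section \ref{sec:net}, and part (2) in Section \ref{sec:cantor}. By the next theorem, the spaces in part (2) have no equivalent Dirichlet norm.

\begin{thm}\label{thm:dir}
For a relative RKHS $\HH$ and $1\leq a<\infty$, the following are equivalent:
\begin{enumerate}
\item $a_{m}(\HH)\leq a$ for all $m$.
\item There is a quadratic form $\mathcal{E}$ which makes $\HH$ a Dirichlet space, and for which $\|f\|^{2}\leq\mathcal{E}(f)\leq a^{2}\|f\|^{2}$.
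\end{enumerate}
\end{thm}

\begin{proof}
In both cases $\HH$ is stable. Let $Y$ be finite. Some $f\in\HH$ is injective on $Y$, so every function on $Y$ has an extension $\phi\circ f\in\HH$. Thus $Q_{Y}$ is a quadratic form on $\R^{Y}$. Composing extensions with $\varphi$ shows that its constants $a_{m}$ are at most those of $\HH$. By a \emph{network energy} we mean a form $\sum c_{xy}(f(x)-f(y))^{2}$, summed over unordered pairs in $Y$, with all $c_{xy}\geq0$.

(2)$\Rightarrow$(1). It suffices to show that $a_{1}=1$ implies $a_{m}=1$. The form $Q_{Y}$ has the above shape with $c_{xy}=-Q_{Y}(\delta_{x},\delta_{y})$. Since $|\delta_{x}-\delta_{y}|=\delta_{x}+\delta_{y}$, the condition $a_{1}=1$ gives $c_{xy}\geq0$; this is the argument of \cite{BD58}. Hence $Q_{Y}(\varphi\circ F)\leq Q_{Y}(F)$ for all $Y$, and Lemma \ref{lem:closed} applies.

(1)$\Rightarrow$(2). We claim that there is a network energy $\mathcal{E}_{Y}$ with $Q_{Y}\leq\mathcal{E}_{Y}\leq a^{2}Q_{Y}$. Among pairs of quadratic forms on $\R^{Y}/\R$, consider the convex cone
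\[
\{(\mathcal{E}-P,\,-\mathcal{E}-P'):\ \mathcal{E}\text{ a network energy},\ P,P'\geq0\}.
\]
It is closed, since a bound on the pair bounds $\mathcal{E}$, $P'$ and $P$. The claim says that it contains $(Q_{Y},-a^{2}Q_{Y})$. If not, separation gives linear functionals $\lambda,\lambda'$, nonnegative on nonnegative forms, such that
\[
\lambda(\mathcal{E})\leq\lambda'(\mathcal{E})\ \text{ for all network energies},\qquad\lambda(Q_{Y})>a^{2}\lambda'(Q_{Y}).
\]
By the spectral theorem, $\lambda(P)=P(G)$ and $\lambda'(P)=P(F)$ for some $F,G:Y\to\R^{m}$. The first condition gives $|G(x)-G(y)|\leq|F(x)-F(y)|$. By Kirszbraun's theorem \cite{Kir34}, a $1$-Lipschitz map from a subset of $\R^{m}$ to $\R^{m}$ has a $1$-Lipschitz extension. So $G=\varphi\circ F$ with $\Lip\varphi\leq1$, and the second condition contradicts (1).

Now let $\mathcal{E}(f)$ be the limit of $\mathcal{E}_{Y}(f|_{Y})$ along an ultrafilter refining the order filter of the finite sets $Y$. It has the required bounds by Lemma \ref{lem:closed}, and it is not increased by $1$-Lipschitz functions.
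\end{proof}

\section{Functions of several variables from scalar activations}\label{sec:net}

We prove Theorem \ref{thm:main}(1) by building $g$ from a bounded number of layers. In this section constants depend only on $d$, unless stated otherwise.

\begin{defn}\label{def:net}
A \emph{network of depth $L$} on $\R^{d}$ is a map
\[
\Phi=A_{L}\circ\sigma_{L}\circ A_{L-1}\circ\cdots\circ\sigma_{1}\circ A_{0},
\]
where
\begin{itemize}
\item $A_{i}(x)=W_{i}x+b_{i}$ acts between Euclidean spaces of any finite dimensions;
\item $\sigma_{i}$ applies to each coordinate its own $1$-Lipschitz function.
\end{itemize}
The \emph{cost} of $\Phi$ is $\prod_{i}\|W_{i}\|$. For $G:\R^{d}\to\R^{p}$, let $N_{L}(G)\in[0,\infty]$ be the infimum of all $\kappa$ such that $G$ lies in the pointwise closure of the networks of depth $L$ and cost at most $\kappa$.
\end{defn}

By (\ref{eq:lin}) and Lemma \ref{lem:closed}, if $N_{L}(g)<\infty$, then $g$ operates on every stable $\HH$, and
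\begin{equation}
\|g\circ F\|\leq a_{1}(\HH)^{L}N_{L}(g)\|F\|.\label{eq:act}
\end{equation}

\begin{lem}\label{lem:rules}
$N_{L}$ is a seminorm which vanishes on constants. It is lower semicontinuous under pointwise convergence, and invariant under $G\mapsto rG(\cdot/r)$. Moreover:
\begin{enumerate}
\item $N_{L}(WG)\leq\|W\|N_{L}(G)$, and $N_{L}((G_{1},G_{2}))^{2}\leq N_{L}(G_{1})^{2}+N_{L}(G_{2})^{2}$.
\item $N_{L+1}(\sigma\circ G)\leq N_{L}(G)$ for every activation layer $\sigma$. In particular $N_{L+1}\leq N_{L}$, and $N_{L+1}(g_{1}\wedge g_{2})\leq N_{L}(g_{1})+N_{L}(g_{2})$.
\item Let $\omega$ be uniform on $\{\pm1\}^{p}$, and let each $\phi^{\omega}:\R\to\R$ be $1$-Lipschitz. Then $N_{L+1}\big(\E_{\omega}\phi^{\omega}(\omega\cdot G)\big)\leq N_{L}(G)$.
\end{enumerate}
\end{lem}

\begin{proof}
The class of activations is invariant under $\phi\mapsto r\phi(\cdot/r)$. So the whole cost of a network can be moved into $W_{0}$, leaving $\|W_{i}\|\leq1$ for $i\geq1$. Running two such networks in parallel gives the second part of (1). For the triangle inequality, write $G_{1}+G_{2}=s_{1}(G_{1}/s_{1})+s_{2}(G_{2}/s_{2})$, and let $s_{i}^{2}$ decrease to $N_{L}(G_{i})$. For the minimum, use $2(g_{1}\wedge g_{2})=g_{1}+g_{2}-|g_{1}-g_{2}|$.

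For (3), apply in turn the isometry $u\mapsto(2^{-p/2}\omega\cdot u)_{\omega}$, the activations $2^{-p/2}\phi^{\omega}(2^{p/2}\,\cdot)$, and the unit functional with all coefficients $2^{-p/2}$. The other assertions follow from the definition.
\end{proof}

\subsection{A single scale}

\begin{lem}\label{lem:one}
If $g$ and its partial derivatives up to order $d+2$ are continuous and bounded by $1$ on $\R^{d}$, then $N_{2}(g)\leq C$.
\end{lem}

\begin{proof}
Take a smooth $\zeta\geq0$, supported in $(-1,1)^{d}$, whose integer translates sum to $1$. Put $g_{z}=(1+g)\zeta(\cdot-z)\geq0$. It suffices to bound $N_{2}(\sum_{z\in Z}g_{z})$ for finite sets $Z$ contained in one coset of $2\Z^{d}$. These $g_{z}$ have disjoint supports, so $\sum g_{z}=\E_{\omega}|\sum\omega_{z}g_{z}|$. By Lemma \ref{lem:rules}(3), we only need $N_{1}((g_{z})_{z\in Z})\leq C$.

Let $\Omega$ be a large cube containing the supports. Let $(e_{\nu})$ be the real trigonometric orthonormal basis of $L^{2}(\Omega)$, with frequencies $\xi_{\nu}$, and put $\lambda_{\nu}=(1+|\xi_{\nu}|^{2})^{(d+2)/2}$. Each $e_{\nu}$ is a single neuron. Hence every finite subfamily of $E=(e_{\nu}/\lambda_{\nu})_{\nu}$ satisfies
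\[
N_{1}^{2}\leq\frac{2}{|\Omega|}\sum_{\nu}\frac{|\xi_{\nu}|^{2}}{\lambda_{\nu}^{2}}\leq C.
\]
Let $W_{z\nu}=\lambda_{\nu}\langle g_{z},e_{\nu}\rangle$. Then $|W^{T}u|$ is the periodic Sobolev norm of order $d+2$ of $\sum u_{z}g_{z}$, which is at most $C|u|$ by disjointness. So $\|W\|\leq C$. Finally, the Fourier series $WE$ converges pointwise on $\R^{d}$, and equals $(g_{z})$ on $\Omega$. Let $\Omega$ increase to $\R^{d}$.
\end{proof}

For an integer $n\geq1$, let $\GG(n)$ be the set of bounded $C^{1}$ functions on $\R^{d}$ with
\[
\Lip g\leq1,\qquad\|g\|_{\infty}\Lip(\nabla g)\leq2^{n}.
\]
These are Lipschitz functions which live on $n$ dyadic scales. After a dilation, we may assume that $\|g\|_{\infty}\leq1$ and $\Lip(\nabla g)\leq2^{n}$. Put
\[
M_{L}(n)=\sup\{N_{L}(g):g\in\GG(n)\}.
\]
Fix an even Schwartz function $\eta\geq0$ with integral $1$ and compactly supported Fourier transform, and write $\eta_{r}=r^{-d}\eta(\cdot/r)$.

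\begin{cor}\label{cor:linear}
$M_{2}(n)\leq Cn$.
\end{cor}

\begin{proof}
Write $g=\sum_{k\geq0}g_{k}$, with $g_{0}=g*\eta$ and $g_{k}=g*(\eta_{2^{-k}}-\eta_{2^{1-k}})$. Taylor's formula gives $\|g_{k}\|_{\infty}\leq C\min(2^{-k},2^{n-2k})$. By Bernstein's inequality and Lemma \ref{lem:one}, dilated, $N_{2}(g_{k})\leq C2^{k}\|g_{k}\|_{\infty}$. Now sum over $k$.
\end{proof}

\subsection{Blocks of scales}

The triangle inequality loses a factor $\ell$ when $\ell$ blocks of scales are added. With random signs, the loss is only $\sqrt{\ell}$. We shall round the blocks so that they occupy different digits of the signed sum. One activation can then read the digits and remove the signs.

\begin{lem}\label{lem:rec}
There is $C_{0}$ such that, for integers $L\geq3$, $\ell\geq2$ and $n$ with $2^{n}\geq C_{0}\ell$,
\[
M_{L+1}(\ell n)\leq C\sqrt{\ell}\,M_{L}(n)+C\ell^{2}.
\]
\end{lem}

\begin{proof}
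\emph{Step 1: blocks.} Let $g\in\GG(\ell n)$ be normalized as above, and let $r_{i}=2^{-in}$. Put $g^{0}=0$, $g^{i}=g*\eta_{r_{i}}$ for $0<i<2\ell$, and $g^{2\ell}=g$. The difference $g^{i}-g^{i-1}$ is $2$-Lipschitz and bounded by $C2^{n}r_{i}$, and its gradient is $C/r_{i}$-Lipschitz. Treating even and odd $i$ separately, it suffices to bound $N_{L+1}(G_{1}+\dots+G_{\ell})$ when
\[
|G_{j}|\leq2^{n}h_{j},\qquad\Lip G_{j}\leq1,\qquad\Lip(\nabla G_{j})\leq1/h_{j},\qquad h_{j+1}=4^{-n}h_{j}.
\]

\emph{Step 2: rounding.} For $\theta\in\{(i-\frac{1}{2})/\ell:1\leq i\leq\ell\}$, let $Z_{\theta}=[\theta-\frac{1}{4\ell},\theta+\frac{1}{4\ell}]+\Z$. These sets are disjoint and contain no integer. Choose smooth functions $\chi_{\theta},q_{\theta}$ on $\R$, with $k$th derivatives $O(\ell^{k})$ for $k=1,2$, as follows:
\begin{itemize}
\item $\chi_{\theta}$ is $1$-periodic, $0\leq\chi_{\theta}\leq1$, $\chi_{\theta}=0$ on $Z_{\theta}$, and $\sum_{\theta}(1-\chi_{\theta})=1$;
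\item $q_{\theta}$ is nondecreasing, $q_{\theta}(0)=0$, $q_{\theta}(t+1)=q_{\theta}(t)+1$, and $q_{\theta}$ is integer valued off $Z_{\theta}$.
\end{itemize}
Pick $\theta_{1},\dots,\theta_{\ell}$ independently and uniformly. Define recursively
\[
U_{j}=\Big(1-\frac{1}{\ell}\Big)^{1-j}G_{j}\prod_{i<j}\chi_{\theta_{i}}(U_{i}/h_{i}),\qquad T_{j}=h_{j}\,q_{\theta_{j}}(U_{j}/h_{j}).
\]
The function $U_{i}$ depends only on $\theta_{1},\dots,\theta_{i-1}$. Averaging over $\theta_{j-1},\dots,\theta_{1}$, in this order, gives $\E U_{j}=G_{j}$. So it suffices to bound $N_{L+1}(\sum U_{j})$ for fixed $\theta_{1},\dots,\theta_{\ell}$.

We have
\begin{equation}
|U_{j}|\leq3\cdot2^{n}h_{j},\qquad\Lip U_{j}\leq3,\qquad\Lip(\nabla U_{j})\leq3/h_{j}.\label{eq:U}
\end{equation}
Indeed, suppose that this holds for $i<j$. The product over $i<j$ then has gradient at most $C\ell4^{-n}/h_{j}$, and second derivatives at most $C(\ell4^{-n}/h_{j})^{2}$. The scalar factor is at most $e<3$. So the product rule gives (\ref{eq:U}) if $C_{0}$ is large.

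In particular $U_{j}/3\in\GG(n)$. Since $|T_{j}-U_{j}|\leq h_{j}$, we also have
\begin{equation}
\sum_{i>j}|T_{i}|\leq h_{j}/4.\label{eq:tail}
\end{equation}
The purpose of the cutoffs is the implication
\begin{equation}
T_{i}(x)\notin h_{i}\Z\quad\Longrightarrow\quad T_{j}(x)=0\ \text{ for all }j>i.\label{eq:stop}
\end{equation}

\emph{Step 3: removing the signs.} For $\omega\in\{\pm1\}^{\ell}$, put $\phi_{\ell}^{\omega}(t)=\omega_{\ell}t$. For $j<\ell$, put
\[
\phi_{j}^{\omega}(z+t)=\omega_{j}z+\phi_{j+1}^{\omega}(t),\qquad z\in h_{j}\Z,\quad|t|\leq h_{j}/4,
\]
and interpolate linearly in the gaps. Then $\phi_{j}^{\omega}(z)=\omega_{j}z$ on $h_{j}\Z$. Since $h_{j}/4\in h_{j+1}\Z$, the slope in the gaps is $2\omega_{j}-\omega_{j+1}$. Hence all $\phi_{j}^{\omega}$ are $3$-Lipschitz. The function $\psi_{j}^{\omega}(t)=\phi_{j}^{\omega}(\omega_{j}t)-t$ is $h_{j}$-periodic and $4$-Lipschitz, and it vanishes on $h_{j}\Z$. We claim that
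\begin{equation}
\phi_{1}^{\omega}\Big(\sum_{j}\omega_{j}T_{j}\Big)=\sum_{j}T_{j}+\sum_{j}\psi_{j}^{\omega}(T_{j}).\label{eq:decode}
\end{equation}
At a given point, let $i$ be the first index with $T_{i}\notin h_{i}\Z$, and let $i=\ell$ if there is none. By (\ref{eq:tail}) and (\ref{eq:stop}), both sides of (\ref{eq:decode}) equal $\sum_{j<i}T_{j}+\phi_{i}^{\omega}(\omega_{i}T_{i})$.

\emph{Step 4: the correction terms.} Let $p\geq1$, and let $v$ be smooth with $|v^{(k)}|\leq Cp^{k}$ for $k=0,1,2$. By (\ref{eq:U}), $h_{j}v(U_{j}/h_{j})$ is $Cp$ times a member of $\GG(1)$. Thus
\begin{equation}
N_{2}\big(h_{j}v(U_{j}/h_{j})\big)\leq Cp.\label{eq:small}
\end{equation}
With $v(t)=q_{\theta_{j}}(t)-t$, this gives $N_{2}(T_{j}-U_{j})\leq C\ell$.

Next, write $\theta=\theta_{j}$ and $\psi_{j}^{\omega}(T_{j})=h_{j}w(U_{j}/h_{j})$. Here $w=\psi_{j}^{\omega}(h_{j}q_{\theta})/h_{j}$ is $1$-periodic and $C\ell$-Lipschitz, $|w|\leq2$, and $w=0$ off $Z_{\theta}$. Take smooth $1$-periodic functions $v_{1}$ and $v_{2}\geq0$, with $C^{2}$ norms at most $C$, such that
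\begin{itemize}
\item $v_{1}(t)=t$ for $|t-\theta|\leq1/4$;
\item $v_{2}(t)=2$ for $|t-\theta|\leq1/8$, and $v_{2}(t)=0$ for $1/4\leq|t-\theta|\leq1/2$.
\end{itemize}
The positive and negative parts of $w$ satisfy $w^{\pm}=(w^{\pm}\circ v_{1})\wedge v_{2}$. By (\ref{eq:small}) and Lemma \ref{lem:rules}(2), $N_{4}(\psi_{j}^{\omega}(T_{j}))\leq C\ell$.

Finally, average (\ref{eq:decode}) over $\omega$ and use Lemma \ref{lem:rules}(3):
\[
N_{L+1}\Big(\sum_{j}U_{j}\Big)\leq3\Big(\sum_{j}N_{L}(T_{j})^{2}\Big)^{1/2}+C\ell^{2}\leq3\sqrt{\ell}\,\big(3M_{L}(n)+C\ell\big)+C\ell^{2}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:upper}
For $L\geq3$ and $n\geq1$, we have $M_{L}(n)\leq C_{d,L}\,n^{\frac{1}{2}+\frac{1}{L-1}}$.
\end{thm}

\begin{proof}
Let $\ell$ be so large that $2^{\ell^{2}}\geq C_{0}\ell$. Corollary \ref{cor:linear} gives $M_{3}(\ell^{2})\leq C\ell^{2}$. By induction on $L$, Lemma \ref{lem:rec} gives $M_{L}(\ell^{L-1})\leq C_{d,L}\,\ell^{(L+1)/2}$. Take the least such $\ell$ with $\ell^{L-1}\geq n$.
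\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
Choose $L\geq3$ with $\gamma':=\frac{1}{2}+\frac{1}{L-1}<\gamma$. Constants may now depend on $\gamma$. Let $\|g\|_{C_{\gamma}^{1}}\leq1$, $t_{i}=2^{-2^{i}}$ and $g^{i}=g*\eta_{t_{i}}$. Splitting the convolution integral at $|y|=\sqrt{t_{i}}$ shows that $\|\nabla g^{i}-\nabla g\|_{\infty}\leq C2^{-i\gamma}$. Also $|g^{i}|\leq1$ and $\Lip(\nabla g^{i})\leq C/t_{i}$. Hence $c2^{i\gamma}(g^{i+1}-g^{i})\in\GG(C2^{i})$, and
\[
N_{L}(g)\leq N_{L}(g^{0})+C\sum_{i\geq0}2^{-i\gamma}2^{i\gamma'}\leq C.
\]
Now apply (\ref{eq:act}).
\end{proof}

\section{Stable p.d. kernels from Cantor constructions}\label{sec:cantor}

Our kernels are obtained by adding a second term to the energy
\[
\DD(f)=\int_{[0,1]^{d}}|\nabla f|^{2}.
\]
The new term measures the deviation of $f$ from affine functions near a Cantor set, and near rescaled copies of that set.

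\subsection{From quadratic forms to kernels}

\begin{lem}\label{lem:glue}
Let $P_{1},P_{2},\dots$ be continuous nonnegative quadratic forms on $L^{2}([0,1]^{d})$ which vanish on affine functions. Assume that
\begin{equation}
\DD(F)+P_{J}(\varphi\circ F)\leq a^{2}\big(\DD(F)+P_{J}(F)\big)\label{eq:hyp}
\end{equation}
for all $J$, all Lipschitz $F:[0,1]^{d}\to\R^{m}$, and all $1$-Lipschitz $\varphi:\R^{m}\to\R^{m}$. Assume also that the $P_{J}$ are not uniformly bounded on the unit ball of $C_{\gamma}^{1}(\R^{d})$.

Then, for every $a'>a$, there are a relative RKHS $\HH$ on a countable set with $a_{m}(\HH)\leq a'$, a map $F_{0}\in\HH^{d}$ with values in $[0,1]^{d}$, and $g\in C_{\gamma}^{1}(\R^{d})$, such that $g\circ F_{0}\notin\HH$.
\end{lem}

\begin{proof}
Passing to a subsequence, take $g_{J}$ in the unit ball with $P_{J}(g_{J})>4^{J}$. Let $X_{J}\subset[0,1]^{d}$ be the grid of a small mesh $h$, depending on $J$. Divide each grid cube into the $d!$ simplices spanned by its increasing edge paths, and let $I$ denote piecewise linear interpolation.

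On each simplex, every partial derivative of $IF$ is a difference quotient along an edge. So $\DD(I(\varphi\circ F))\leq\DD(IF)$. Also, $I(\varphi\circ F)$ and $\varphi\circ IF$ are both within $Ch|\nabla IF|$ of their common value at a vertex of the simplex. Their $L^{2}$ distance is thus at most $Ch\,\DD(IF)^{1/2}$. By (\ref{eq:hyp}) and the continuity of $P_{J}$, for small $h$ the form
\[
Q_{J}(f)=\DD(If)+P_{J}(If),\qquad f:X_{J}\to\R,
\]
has $a_{m}\leq a'$. For small $h$, we also have $Q_{J}(g_{J})\geq4^{J}$.

Join disjoint copies of the $X_{J}$ at their origins. Let $\HH$ consist of the functions with $\|f\|^{2}=\sum_{J}2^{-J}Q_{J}(f|_{X_{J}})<\infty$. Modulo constants, this is an orthogonal sum of finite dimensional spaces. So it is a relative RKHS, and $a_{m}(\HH)\leq a'$. Let $F_{0}$ be the inclusion into $[0,1]^{d}$ on each $X_{J}$; then $\|F_{0}\|^{2}=d$. If $g\mapsto g\circ F_{0}$ mapped $C_{\gamma}^{1}$ into $\HH$, it would be bounded, by the closed graph theorem. But $\|g_{J}\circ F_{0}\|^{2}\geq2^{J}$.
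\end{proof}

\subsection{Affine approximation}

For a cube $R\subset\R^{d}$ with side $r(R)$ and center $x_{R}$, let $A_{R}f$ be the orthogonal projection of $f$ onto the affine functions in $L^{2}(R)$. Put
\[
\beta_{f}(R)^{2}=r(R)^{-d-2}\int_{R}|f-A_{R}f|^{2}.
\]
If $R'\subset R$ and $r(R)\leq Br(R')$, then, with $C=C(d,B)$,
\begin{equation}
\beta_{f}(R')+|\nabla A_{R'}f-\nabla A_{R}f|+r(R)^{-1}\sup_{R'}|A_{R'}f-A_{R}f|\leq C\beta_{f}(R).\label{eq:child}
\end{equation}
For the last two terms, use $A_{R'}f-A_{R}f=A_{R'}(f-A_{R}f)$. We need the $L^{2}$ case of Dorronsoro's inequality \cite{Dor85}: for $f\in H^{1}(\R^{d})$,
\begin{equation}
\int_{0}^{\infty}\!\!\int_{\R^{d}}\beta_{f}\big(x+[-r,r]^{d}\big)^{2}\,dx\,\frac{dr}{r}\leq C_{d}\int_{\R^{d}}|\nabla f|^{2}.\label{eq:dor}
\end{equation}
(It follows from Plancherel's theorem, on comparing $f$ with the first order Taylor polynomial of $f*\eta_{r}$ at $x$.)

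For the rest of this section, $B\geq4$ is an integer, and constants may depend on $B$. Fix a $1$-Lipschitz function $\phi:\R\to\R$, and put $b(t,r)=\beta_{\phi}([t-r,t+r])$. For every interval $V$,
\begin{equation}
\int_{0}^{|V|}\!\!\int_{V}b(t,r)^{2}\,dt\,\frac{dr}{r}\leq C|V|.\label{eq:carl}
\end{equation}
To see this, apply (\ref{eq:dor}) to a $1$-Lipschitz function which agrees with $\phi$, up to a constant, on the triple of $V$, and whose support has length at most $C|V|$.

For $0<\rho\leq1$, define $\Gamma_{\rho}(y,y)=0$ and, for $y\neq y'$,
\[
\Gamma_{\rho}(y,y')=|y-y'|\int_{|t-y|\leq8B|y-y'|}b\big(t,\,8B\rho|y-y'|\big)^{2}\,dt.
\]
The next lemma transports (\ref{eq:carl}) through an arbitrary function $u$. Its constant does not depend on $\rho$ or on $\phi$.

\begin{lem}\label{lem:line}
For every Lipschitz function $u$ on $[0,1]$,
\[
\sum_{k\geq0}B^{2k}\int_{0}^{1-B^{-k}}\Gamma_{\rho}\big(u(x),u(x+B^{-k})\big)\,dx\leq C\int_{0}^{1}|u'|^{2}.
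\]
\end{lem}

\begin{proof}
Extend $u$ continuously by constants. It suffices to prove, for each unit interval $I_{0}$, that
\begin{equation}
\sum_{I=[x,x']}\frac{\Gamma_{\rho}(u(x),u(x'))}{|I|}\leq C\int_{I_{0}}|u'|^{2},\label{eq:badic}
\end{equation}
where $I$ runs over the $B$-adic subintervals of $I_{0}$. Indeed, we may then take $I_{0}=[s,s+1]$ and integrate over $-1\leq s\leq1$.

Let $m_{I}$ be the mean of $u'$ on $I$. We partition the intervals into trees, the first of which has top $I_{0}$. Suppose that $I$ belongs to the tree with top $T$. If all $B$ children $I'$ of $I$ satisfy $|m_{I'}-m_{T}|\leq|m_{T}|/2$, we add them to this tree. Otherwise, each child becomes the top of a new tree. In that case $|m_{T}|<2\max_{I'}|m_{I'}-m_{T}|$, and so
\[
\sum_{I'}|I'|\,m_{I'}^{2}\leq C\sum_{I'}|I'|\,(m_{I'}-m_{T})^{2}.
\]
Let $d_{T}$ be the sum of the martingale differences $\sum_{I'}(m_{I'}-m_{I})\chi_{I'}$ over all $I$ in the tree with top $T$. The $d_{T}$ are orthogonal projections of $u'$ onto mutually orthogonal subspaces. The new tops $I'$ arising from this tree do not overlap, and $d_{T}=m_{I'}-m_{T}$ on each of them. Therefore
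\begin{equation}
\sum_{\text{tops }T}|T|\,m_{T}^{2}\leq m_{I_{0}}^{2}+C\sum_{T}\|d_{T}\|_{L^{2}}^{2}\leq C\int_{I_{0}}|u'|^{2}.\label{eq:pack}
\end{equation}

Now fix a tree, and let $\mu=|m_{T}|$. If $\mu=0$, the tree contributes nothing to (\ref{eq:badic}). Otherwise, its slopes $m_{I}$ all have the same sign. Associate to $I=[x,x']$ the interval with endpoints $u(x),u(x')$. Within the tree, the intervals associated to the children of $I$ tile the one associated to $I$. So the members of the tree of a given length $r$ yield nonoverlapping intervals, of lengths between $\mu r/2$ and $3\mu r/2$, inside one interval of length $\mu|T|$. The corresponding ranges of integration in $\Gamma_{\rho}$ have bounded overlap. They lie in an interval $V$ of length $C\mu|T|$, independent of $r$. By (\ref{eq:child}), the tree contributes at most
\[
C\mu\sum_{r=|T|,\,|T|/B,\dots}\ \int_{V}b(t,12B\rho\mu r)^{2}\,dt.
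\]
Since $b(t,s)^{2}\leq C\int_{s}^{2s}b(t,s')^{2}\,ds'/s'$, this is at most $C\mu^{2}|T|$, by (\ref{eq:carl}). Now (\ref{eq:pack}) gives (\ref{eq:badic}).
\end{proof}

\subsection{The Cantor set and its quadratic form}

We now take $d=2$.

\begin{lem}\label{lem:digits}
For all large $B$, there is a set $\Sigma\subset\{0,\dots,B-1\}^{2}$ with at least $\frac{1}{2}B^{3/2}$ points, such that every closed strip of width $8$ contains at most $26\sqrt{B}$ of them.
\end{lem}

\begin{proof}
Keep each point independently with probability $B^{-1/2}$. A strip contains at most $13B$ points of the grid, and strips cut out only $O(B^{8})$ different subsets of it. By Chernoff's inequality, each requirement fails with probability at most $e^{-c\sqrt{B}}$, with $c$ absolute.
\end{proof}

Put $p=|\Sigma|/B^{2}$ and $\Lambda=\sqrt{B}/52$. Counting by columns gives $|\Sigma|\leq26B^{3/2}$, so
\begin{equation}
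\Lambda p\leq1/2,\qquad1/p\leq2\sqrt{B}.\label{eq:par}
\end{equation}
A $B$-adic square of generation $k$ in $[0,1]^{2}$ is given by $k$ digits from $\{0,\dots,B-1\}^{2}$. For such a square $S$, let $\Sigma^{j}(S)$ be the family of squares obtained by appending $j$ digits from $\Sigma$. This is the $j$th stage of a self-similar Cantor set in $S$. For $J\geq1$, put $n_{J}=J\lceil p^{-J}\rceil$, and define
\[
P_{J,S}(f)=\sum_{j=0}^{J}\Lambda^{j}\sum_{R\in\Sigma^{j}(S)}|R|\,\beta_{f}(R)^{2},\qquad P_{J}(f)=\sum_{S}P_{J,S}(f),
\]
where $S$ runs over all squares of generation at most $n_{J}$.

\begin{thm}\label{thm:stable}
There is $C=C(B)$ such that, for all $J$, all Lipschitz $f:[0,1]^{2}\to\R$, and all $1$-Lipschitz $\phi:\R\to\R$,
\[
P_{J}(\phi\circ f)\leq C\big(\DD(f)+P_{J}(f)\big).
\]
\end{thm}

\begin{proof}
Write $A_{R}f(x)=y_{R}+\xi_{R}\cdot(x-x_{R})$, and put $\delta(R)=\beta_{\phi\circ A_{R}f}(R)$. Then $\beta_{\phi\circ f}(R)\leq\beta_{f}(R)+\delta(R)$. So we have to estimate the weighted sum of the $\delta(R)^{2}$.

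Fix $S$, and put $\alpha=|\xi_{S}|$ and $r_{i}=B^{-i}r(S)$. For $R\in\Sigma^{j}(S)$, let $S=R_{0}\supset\dots\supset R_{j}=R$ be the intermediate squares, and let $\beta^{*}(R)=\sum_{i\leq j}\beta_{f}(R_{i})$. Call $R$ \emph{flat} if $\beta^{*}(R)<\tau\alpha$. Here $\tau=\tau(B)>0$ is a sufficiently small constant.

\emph{Step 1: squares which are not flat.} For these, (\ref{eq:child}) gives
\[
\delta(R)\leq|\xi_{R}|\leq\alpha+C\beta^{*}(R)\leq C\beta^{*}(R).
\]
By Cauchy--Schwarz, $\beta^{*}(R)^{2}\leq3\sum_{i}(3/2)^{j-i}\beta_{f}(R_{i})^{2}$. The members of $\Sigma^{j}(S)$ inside a given $R_{i}$ have total weight $\sum\Lambda^{j}|R|=(\Lambda p)^{j-i}\Lambda^{i}|R_{i}|$. By (\ref{eq:par}),
\[
\sum_{j=0}^{J}\Lambda^{j}\sum_{R\in\Sigma^{j}(S)}|R|\,\beta^{*}(R)^{2}\leq12P_{J,S}(f).
\]
So the squares which are not flat contribute at most $CP_{J}(f)$ in total.

\emph{Step 2: the values of $f$ on flat squares are spread out.} Let $R\in\Sigma^{j}(S)$ be flat, and write $x_{i},y_{i}$ for $x_{R_{i}},y_{R_{i}}$. By (\ref{eq:child}), $|\xi_{R_{i}}-\xi_{S}|\leq C\tau\alpha\leq\alpha/4$, and
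\begin{equation}
|y_{i+1}-y_{i}-\xi_{S}\cdot(x_{i+1}-x_{i})|\leq C\tau\alpha r_{i}\leq\alpha r_{i+1}.\label{eq:step}
\end{equation}
Hence $|y_{i+1}-y_{i}|\leq\alpha r_{i}$, and $|y_{j}-y_{i}|\leq2\alpha r_{i}$.

Let $I_{R}=[y_{R}-\alpha r_{j},y_{R}+\alpha r_{j}]$. If $t\in I_{R}$, then $|t-y_{i}|\leq3\alpha r_{i}$ for all $i\leq j$. By (\ref{eq:step}), the center $x_{i+1}$ then lies in
\[
\{x:|y_{i}+\xi_{S}\cdot(x-x_{i})-t|\leq4\alpha r_{i+1}\}.
\]
This is a strip of width $8r_{i+1}$, determined by $t$ and $R_{i}$. By Lemma \ref{lem:digits}, there are at most $26\sqrt{B}$ possibilities for $R_{i+1}$. Thus each $t$ lies in $I_{R}$ for at most $(26\sqrt{B})^{j}$ flat squares $R\in\Sigma^{j}(S)$.

The map $A_{R}f$ sends normalized area on $R$ to a measure on $I_{R}$ with density at most $C/(\alpha r_{j})$. Approximating $\phi$ by an affine function, we get $\delta(R)\leq C\alpha\,b(t,2\alpha r_{j})$ for every $t\in I_{R}$. Square this, average over $t\in I_{R}$, and sum over $R$. Since $(26\sqrt{B}\,\Lambda)^{j}r_{j}=2^{-j}r_{0}$, we obtain
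\begin{equation}
\Lambda^{j}\sum_{\substack{R\in\Sigma^{j}(S)\\ R\text{ flat}}}|R|\,\delta(R)^{2}\leq C2^{-j}\alpha r_{0}\int_{|t-y_{S}|\leq3\alpha r_{0}}b(t,2\alpha r_{j})^{2}\,dt.\label{eq:flat}
\end{equation}

\emph{Step 3: summation over $S$.} We may assume that $\beta_{f}(S)<\tau\alpha$, since otherwise there are no flat squares. By Chebyshev's inequality, $|f-A_{S}f|\leq\alpha r_{1}/10$ on $S$, outside a set of area at most $|S|/8$. Choose $e\in\{e_{1},e_{2}\}$ with $|\xi_{S}\cdot e|\geq\alpha/\sqrt{2}$. On a subset of $S\cap(S-r_{1}e)$ of area at least $|S|/2$, we then have
\[
\alpha r_{1}/2\leq|f(x+r_{1}e)-f(x)|\leq2\alpha r_{1},\qquad|f(x)-y_{S}|\leq\alpha r_{0}.
\]
For such $x$, the range of integration in $\Gamma_{B^{-j}}(f(x),f(x+r_{1}e))$ contains the range in (\ref{eq:flat}), and the second argument of $b$ lies between $4\alpha r_{j}$ and $16\alpha r_{j}$. So (\ref{eq:flat}) is at most
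\[
C2^{-j}r_{1}^{-2}\sum_{e\in\{e_{1},e_{2}\}}\int_{S\cap(S-r_{1}e)}\Gamma_{B^{-j}}\big(f(x),f(x+r_{1}e)\big)\,dx.
\]
Sum over all $S$, and apply Lemma \ref{lem:line} on each horizontal and each vertical line. The result is at most $C2^{-j}\DD(f)$. Summation over $j$ completes the proof.
\end{proof}

We now show that a Lipschitz function of two variables can make $P_{J}$ large.

\begin{lem}\label{lem:test}
There are $c>0$ and smooth $1$-Lipschitz functions $g_{J}$ on $\R^{2}$, with $\|g_{J}\|_{C_{\gamma}^{1}}\leq Cn_{J}^{\gamma}$ for $0<\gamma\leq1$, such that
\[
P_{J}(f)\geq c\Lambda^{J}\quad\text{whenever}\quad\sup_{[0,1]^{2}}|f-g_{J}|\leq cB^{-n_{J}}.
\]
\end{lem}

\begin{proof}
Group the digits into consecutive blocks of length $J$. Let $\mathcal{R}$ consist of the squares of generation $iJ\leq n_{J}$ whose $i$th block is the first one lying in $\Sigma^{J}$. These squares do not overlap. Their total area is $1-(1-p^{J})^{\lceil p^{-J}\rceil}\geq1/2$, and each belongs to some $\Sigma^{J}(S)$.

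Fix a smooth $1$-Lipschitz function $\zeta\neq0$ supported in $(-\frac{1}{2},\frac{1}{2})^{2}$, and put
\[
g_{J}(x)=\sum_{R\in\mathcal{R}}r(R)\,\zeta\Big(\frac{x-x_{R}}{r(R)}\Big).
\]
Then $|\nabla g_{J}(x)-\nabla g_{J}(y)|\leq C\min(1,B^{n_{J}}|x-y|)$, which gives the bound on the norm. Also, $\beta_{g_{J}}(R)$ has the same value $c_{0}>0$ for all $R\in\mathcal{R}$. If $|f-g_{J}|\leq\frac{1}{2}c_{0}B^{-n_{J}}$, then $\beta_{f}(R)\geq c_{0}/2$ for these $R$, and $P_{J}(f)\geq c_{0}^{2}\Lambda^{J}/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
It suffices to treat $d=2$. Since $2\gamma<1$, (\ref{eq:par}) lets us choose $B$ so large that $\Lambda>p^{-2\gamma}$. Then
\begin{equation}
\Lambda^{J}/n_{J}^{2\gamma}\longrightarrow\infty.\label{eq:growth}
\end{equation}
By Lemma \ref{lem:test}, the $P_{J}$ are not uniformly bounded on the unit ball of $C_{\gamma}^{1}$. By Theorem \ref{thm:stable}, they satisfy (\ref{eq:hyp}) with $m=1$. Now apply Lemma \ref{lem:glue}.
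\end{proof}

\begin{rem}
The example can be given a continuous kernel on $[0,\infty)$. Identify the countable set with points $0=t_{0}<t_{1}<\cdots$ such that $\sum(t_{i+1}-t_{i})^{-1}<\infty$, and use the form $\|f|_{\{t_{i}\}}\|_{\HH}^{2}+\int_{0}^{\infty}|f'|^{2}$. The resulting space is stable, and it lies contractively in the Brownian RKHS. It contains the components of the piecewise linear extension of $F_{0}$, so $g$ does not operate on it.
\end{rem}

\section{Applications to feedforward networks}\label{sec:app}

\subsection{The cost of approximating Lipschitz functions}

Let $\kappa_{L}(\varepsilon)$ be the infimum of all $\kappa$ such that every $1$-Lipschitz function on $[0,1]^{d}$ is uniformly within $\varepsilon$ of a network of depth $L$ and cost at most $\kappa$. As in Definition \ref{def:net}, there is no limit on the width, and each neuron has its own activation. For $d=1$, one neuron of cost one is enough.

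\begin{thm}\label{thm:cost}
Let $d\geq2$ and $0<\gamma<1/2$. There are $a,c,\varepsilon_{0}>0$, depending only on $\gamma$, such that for all $L\geq3$ and $0<\varepsilon<\varepsilon_{0}$,
\[
c\,a^{-L}\Big(\log\frac{1}{\varepsilon}\Big)^{\gamma}\leq\kappa_{L}(\varepsilon)\leq C_{d,L}\Big(\log\frac{1}{\varepsilon}\Big)^{\frac{1}{2}+\frac{1}{L-1}}.
\]
\end{thm}

\begin{proof}
For the upper bound, subtract a constant from the target, and extend it to a $1$-Lipschitz function on $\R^{d}$ bounded by $\sqrt{d}$. Convolution with $\eta_{c'\varepsilon}$, for a small $c'=c'(d)$, changes it by at most $\varepsilon/2$. The result lies in $\GG(n)$ with $n\leq C_{d}\log(1/\varepsilon)$. Now apply Theorem \ref{th:dummy}\footnote{That is, Theorem \ref{thm:upper}.}\label{th:dummy}, noting that networks of bounded cost are uniformly Lipschitz, so that pointwise approximation by them is uniform on the cube.

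For the lower bound, restrict to a two dimensional face. Choose $B$ as in (\ref{eq:growth}), and put $Q=\DD+P_{J}$. By Theorem \ref{thm:stable}, an activation layer multiplies $Q$ by at most $a^{2}$, for some $a=a(B)$. The identity map of the square has $Q=2$. By (\ref{eq:lin}), a network $\Phi$ of depth $L$ and cost $\kappa$ therefore has $Q(\Phi)\leq2a^{2L}\kappa^{2}$.

Take the largest $J$ with $\varepsilon\leq cB^{-n_{J}}$, where $c$ is the constant of Lemma \ref{lem:test}. Then $\log(1/\varepsilon)\leq Cn_{J+1}\leq Cn_{J}$. If $\Phi$ is within $\varepsilon$ of $g_{J}$, that lemma and (\ref{eq:growth}) give $Q(\Phi)\geq c\Lambda^{J}\geq c(\log1/\varepsilon)^{2\gamma}$.
\end{proof}

\subsection{Activations of several variables}

The last construction rests on one observation: an affine map from $\R^{m+1}$ to $\R^{m}$ is constant in some direction.

\begin{thm}\label{thm:hier}
For every $m\geq1$, there are a relative RKHS $\HH$ with $a_{m}(\HH)<\infty$, and a Lipschitz $C^{1}$ function of $m+1$ variables which does not operate on $\HH$. For $m\geq2$, the constant $a_{m}(\HH)$ can be taken arbitrarily close to $1$.
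\end{thm}

\begin{proof}
The case $m=1$ is in Theorem \ref{thm:main}. Let $d=m+1\geq3$; constants now depend only on $d$. Let $J\geq2$ and $n_{J}=J2^{dJ}$. For a dyadic cube $S\subset[0,1]^{d}$, let $S^{*}=x_{S}+[0,2^{-J}r(S)]^{d}$. Summing over the cubes of generation at most $n_{J}$, put
\[
P_{J}(f)=\frac{1}{J^{2}2^{(d-3)J}}\sum_{S}\frac{r(S)^{d-2}}{|S^{*}|}\int_{S^{*}}|f-A_{S}f|^{2}.
\]

\emph{Step 1: tubes.} For each $S$, choose any unit vector $e_{S}$. Let $\nu_{S}$ be the law of $x+te_{S}$, where $x$ is uniform in $S^{*}$, and $t$ is independent and uniform in $[-r(S)/4,r(S)/4]$. This measure lives on $S$, and has density at most $C2^{-J}/|S^{*}|$. It gives mass at most $C2^{-i}$ to each dyadic cube $i$ generations below $S$.

For a point of $S$, let $S=R_{0}\supset\dots\supset R_{J}$ be the dyadic cubes containing it. By (\ref{eq:child}), at that point
\[
|f-A_{S}f|\leq|f-A_{R_{J}}f|+C\sum_{i<J}2^{-i}r(S)\beta_{f}(R_{i}).
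\]
With Cauchy--Schwarz and the two bounds on $\nu_{S}$, this gives
\[
r(S)^{d-2}\int|f-A_{S}f|^{2}\,d\nu_{S}\leq CJ\sum_{i=0}^{J}2^{(d-3)i}\sum_{\substack{R\subset S\\ r(R)=2^{-i}r(S)}}|R|\,\beta_{f}(R)^{2}.
\]
The sum of $|R|\beta_{f}(R)^{2}$ over all dyadic $R\subset[0,1]^{d}$ is at most $C\DD(f)$. This follows from (\ref{eq:child}) and (\ref{eq:dor}), applied to an $H^{1}$ extension of $f$ minus its mean. Hence
\begin{equation}
\frac{1}{J^{2}2^{(d-3)J}}\sum_{S}r(S)^{d-2}\int|f-A_{S}f|^{2}\,d\nu_{S}\leq C\DD(f).\label{eq:tube}
\end{equation}

\emph{Step 2: stability.} Let $F:[0,1]^{d}\to\R^{m}$ be Lipschitz, and let $\Lip\varphi\leq1$. Since $m<d$, we can choose $e_{S}$ so that $A_{S}F$ is constant in that direction. Put
\[
u=F-A_{S}F,\quad v=\varphi\circ F-A_{S}(\varphi\circ F),\quad w=\varphi\circ A_{S}F-A_{S}(\varphi\circ F).
\]
Then $|v-w|\leq|u|$. The function $t\mapsto w(x+te_{S})$ is affine, so $w(x)=\E_{t}\,w(x+te_{S})$. Therefore, for $x\in S^{*}$,
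\[
|v(x)|\leq|u(x)|+\E_{t}\big(|u|+|v|\big)(x+te_{S}).
\]
Apply (\ref{eq:tube}) to the components of $F$ and of $\varphi\circ F$, and note that $\DD(\varphi\circ F)\leq\DD(F)$. We obtain
\[
P_{J}(\varphi\circ F)^{1/2}\leq P_{J}(F)^{1/2}+C\DD(F)^{1/2}.
\]
For every $\tau>0$, the forms $\tau^{2}P_{J}$ thus satisfy (\ref{eq:hyp}) with $a=1+C\tau$.

\emph{Step 3: the test function.} Repeat the construction of Lemma \ref{lem:test} in $\R^{d}$ with $B=2$, replacing $\Sigma^{J}$ by the single block of digits that leads from $S$ to $S^{*}$. We get nonoverlapping cubes $S^{*}$ of total volume at least $1/2$, and a sum $g_{J}$ of bumps on them, with $\|g_{J}\|_{C_{\gamma}^{1}}\leq Cn_{J}^{\gamma}$. Each of these cubes contributes to $P_{J}(g_{J})$ at least
\[
\frac{r(S)^{d-2}\,r(S^{*})^{2}\,\beta_{g_{J}}(S^{*})^{2}}{J^{2}2^{(d-3)J}}=c_{0}^{2}\,\frac{2^{J}}{J^{2}}\,|S^{*}|.
\]
So $P_{J}(g_{J})\geq c2^{J}/J^{2}$, and Lemma \ref{lem:glue} applies for every $\gamma<1/(2d)$.
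\end{proof}

In particular, the condition $a_{1}=1$ of Beurling and Deny is not robust: for no $\tau>0$ does $a_{1}\leq1+\tau$ imply that there is an equivalent Dirichlet norm. The uniformity in Theorem \ref{thm:dir} cannot be dropped either.

\begin{cor}
There is a relative RKHS with $a_{m}<\infty$ for every $m$, and with no equivalent Dirichlet norm.
\end{cor}

\begin{proof}
For each $k\geq2$, the proofs of Theorem \ref{thm:hier} and Lemma \ref{lem:glue} give a space on a finite set with $a_{k}\leq2$ and $a_{k+1}\geq k$. Join these spaces at base points, and add the squared norms. The constant $a_{m}$ of the sum is the supremum of the constants of the summands. On a finite set every $a_{m}$ is finite, and the summands with $k\geq m$ have $a_{m}\leq2$. So each $a_{m}$ is finite, while $\sup_{m}a_{m}=\infty$. Apply Theorem \ref{thm:dir}.
\end{proof}

\begin{cor}\label{cor:vit}
In Definition \ref{def:net}, allow the layers $\sigma_{i}$ to act on disjoint blocks of at most $m$ coordinates by arbitrary $1$-Lipschitz maps. There is a $C^{1}$ function on $[0,1]^{m+1}$ which is not a pointwise limit of such networks of bounded depth and bounded cost, whatever their widths.
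\end{cor}

\begin{proof}
Take $\HH$, $F_{0}$ and $g$ as furnished by Lemma \ref{lem:glue} for Theorem \ref{thm:hier}. A network $\Phi$ of depth $L$ and cost $\kappa$ satisfies $\|\Phi\circ F_{0}\|\leq a_{m}(\HH)^{L}\kappa\|F_{0}\|$. If $g$ were such a limit, Lemma \ref{lem:closed} would give $g\circ F_{0}\in\HH$.
\end{proof}

Every finite superposition of Lipschitz functions of $m$ variables is one such network. So the corollary contains the $C^{1}$ case of Vitushkin's theorem \cite{Vit54}.

\begin{rem}
Three points are not settled here: the endpoint $\gamma=1/2$ in Theorem \ref{thm:main}; the exact exponent in Theorem \ref{thm:cost} at a given depth; and the critical $\gamma$ for spaces with $a_{m}<\infty$ when $2\leq m<d$. By the above, this last number lies between $1/(2m+2)$ and $1/2$.
\end{rem}

\end{document}
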